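# A Perturbed Principal Partition of General Graphs and the Optimal Ratio 7/11 for Two-Stage Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-stage matching problem the edges of an unweighted graph are revealed in two batches, and a matching in the first batch must be fixed before the second is seen. For bipartite graphs Lee and Singla showed that the optimal competitive ratio of a randomized algorithm is 2/3, by an algorithm built on the principal partition of the first batch. We determine the optimal ratio for general graphs. Against an oblivious adversary, and with no restriction on running time, it is exactly 7/11. We also show that the principal partition alone does not suffice: an algorithm that never uses an edge between different blocks has ratio at most 53/87. The optimal algorithm starts from a minimizer of a box-bisubmodular function and replaces the universal vector of the principal partition by an equilibrium in which certain paths on three vertices carry odd-set dual variables.

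Keywords: Principal partition, signed ring family, universal vector, online matching, competitive ratio

MSC: 90C27, 05C70, 68W27

## 1. Introduction

The principal partition of a submodular system arranges its ground set into blocks ordered by density. It comes with a universal vector, the lexicographically optimal base, which solves a whole family of resource allocation problems at once ([3, 4]). Fujishige [5] extended the partition to bisubmodular functions. His main example is a principal partition of general graphs, which refines the decomposition of Iwata [9]. He closed by asking whether the extended partition also has a universal vector that solves a nontrivial optimization problem.

For bipartite graphs one of the most striking problems solved in this way is the *two-stage matching problem* of Lee and Singla [10]. A graph $G=(V,E)$ is revealed, and an algorithm irrevocably selects a random matching $M\subseteq E$. Then a second edge set $E'$ is revealed, possibly with new vertices, and the algorithm adds a maximum matching of $E'$ on the vertices left exposed by $M$. The adversary is oblivious, that is, $E'$ may depend on the algorithm but not on its random choices. The algorithm is *$c$-competitive* if the expected size of its final matching is always at least $c$ times the size of a maximum matching in $E\cup E'$.

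When $E\cup E'$ is promised to be bipartite, the optimal ratio is $2/3$ ([10]). It is attained by matching inside the blocks of the principal partition of $G$, with probabilities determined by the critical values. For general graphs the guarantees in [10] exceed $1/2$ but fall short of $2/3$, and the optimal ratio was left open. We prove the following.

**Theorem 1.1.** *For two-stage matching in general unweighted graphs against an oblivious adversary, there is a $7/11$-competitive randomized algorithm, and no randomized algorithm has a larger competitive ratio.*

As is customary for competitive ratios, running time is not restricted. We do not claim that our algorithm runs in polynomial time.

The obstacle is a path $uwv$ whose middle vertex is usually matched to one of its ends. Then $u$ and $v$ are rarely exposed together, and a later edge $uv$ is of little use. Such a path has to be matched less often than its density suggests. This in turn upsets the balance between the path and its neighbors, so the correction cannot be made block by block (Theorem 6.2). We make it globally, by perturbing the optimality conditions of the universal vector.

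Section 2 collects preliminaries. Section 3 constructs the perturbed partition, and Section 4 turns it into a random matching. Section 5 proves the ratio $7/11$, and Section 6 gives the upper bounds. Earlier work is discussed in Section 7, and open problems in Section 8.

## 2. Definitions and Preliminaries

Let $G=(V,E)$ be a finite simple graph, and let $\Gamma(Y)$ be the set of neighbors of $Y\subseteq V$. The family

$$\mathcal R=\{(X,Y)\mid X,Y\subseteq V,\ X\cap Y=\emptyset,\ \Gamma(Y)\subseteq X\}$$

is a signed ring family in the sense of [5]. We consider the minimizers over $\mathcal R$ of the box-bisubmodular functions $|X|-\lambda|Y|$ for $\lambda\le1$. Fix a minimizer $(A,D)$ for $\lambda=1$, and put $C=V\setminus(A\cup D)$. We call the vertices of $A$ *centers* and those of $D$ *leaves*, whatever their degrees. Every neighbor of a leaf is a center.

The next two lemmas are standard. We include their short proofs.

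**Lemma 2.1.** *We have $|\Gamma(S)\cap D|\ge|S|$ for all $S\subseteq A$. Moreover, $G[C]$ has a random matching that covers each vertex of $C$ with probability exactly $2/3$.*

(Proof) The first claim follows by comparing $(A,D)$ with $(A\setminus S,D\setminus\Gamma(S))\in\mathcal R$.

For a stable set $Y\subseteq C$, comparison with $(A\cup\Gamma(Y),D\cup Y)\in\mathcal R$ gives $|\Gamma(Y)\cap C|\ge|Y|$. By Tutte's theorem on perfect 2-matchings (see [11]), this implies that $G[C]$ is spanned by disjoint edges and odd cycles. Take each such edge with probability $2/3$. On a cycle of length $2j+1$, choose a maximum matching uniformly at random and keep it with probability $(2j+1)/(3j)$. □

Write $o(x)=x/(1-x)$.

**Lemma 2.2.** *Let $H$ be a forest with positive edge weights $x_e$ such that the total weight $a_i$ at each node $i$ is at most $1$. There is a random matching of $H$ that contains each edge $e$ with probability $x_e$, is independent on different trees, and has the following property. If $i$ and $j$ are joined by a path $P$ with at least two edges, then the events that $i$ and $j$ are covered have covariance*

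$$(-1)^{|P|+1}(1-a_i)(1-a_j)\prod_{e\in P}o(x_e). \tag{1}$$

(Proof) An edge of weight $1$ forms a tree by itself and is always taken. Root each other tree and proceed downwards. The root selects at most one incident edge, selecting $e$ with probability $x_e$. A node whose parent edge $f$ was not selected selects at most one child edge, selecting $e$ with probability $x_e/(1-x_f)$. Each edge is then selected with probability $x_e$. A matching $N$ arises with probability

$$\prod_{e\in N}x_e\prod_{i\text{ exposed}}(1-a_i)\Big/\prod_{e\notin N}(1-x_e),$$

which does not depend on the root.

We may therefore take $i$ as the root. Let $Z$ indicate that $i$ is exposed, and let $Z_1,\dots,Z_k$ indicate the selection of the successive edges of $P$, with weights $x_1,\dots,x_k$. Then

$$\operatorname{Cov}(Z,Z_1)=-(1-a_i)x_1,\qquad \operatorname{Cov}(Z,Z_{r+1})=-\frac{x_{r+1}}{1-x_r}\operatorname{Cov}(Z,Z_r).$$

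Passing from $Z_k$ to the indicator that $j$ is exposed multiplies the covariance by $-(1-a_j)/(1-x_k)$. This gives (1). □

An *allocation* is a nonnegative vector $x$ on the edges between $A$ and $D$ with $\sum_u x_{wu}=1$ for each center $w$. Allocations exist by Lemma 2.1. The *load* of a leaf $u$ is $\alpha_u=\sum_w x_{wu}$.

The load vectors are the bases of the polymatroid $Y\mapsto|\Gamma(Y)|$ on $D$. Its universal vector is the load vector of an allocation in which every center uses only its least loaded neighbors ([3]). This is the condition that we perturb.

## 3. The Perturbed Principal Partition

A *cherry* is a path $T=uwv$ in $G$ with $w\in A$ and distinct $u,v\in D$. Given an allocation, put

$$\sigma_T=1-x_{wu}-x_{wv}+|\alpha_u-\alpha_v|,\qquad \mu_T=\alpha_u+\alpha_v-x_{wu}-x_{wv}. \tag{2}$$

Thus $\mu_T$ is the amount that $u$ and $v$ receive from outside $T$. When $\alpha_u=\alpha_v$, the number $\sigma_T$ is the amount that $w$ sends outside $T$. We call $T$ *heavy* if $(\sigma_T,\mu_T)$ belongs to

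$$\Omega=\{(\sigma,\mu)\in\mathbb R_{\ge0}^2\mid \sigma\le0.29,\ 2\sigma+4\mu\le1\}.$$

**Lemma 3.1.** *For any allocation the heavy cherries are vertex-disjoint.*

(Proof) Let $T=uwv$ be heavy with parameters $(\sigma,\mu)$. Then $\sigma+\mu\le1/4+\sigma/2<0.4$. By (2) we have $2\min\{\alpha_u,\alpha_v\}=1-\sigma+\mu$. Hence both edges of $T$ have weight at least

$$\min\{\alpha_u,\alpha_v\}-\mu=(1-\sigma-\mu)/2>0.3.$$

Every other edge meeting $T$ has weight at most $\max\{\sigma,\mu\}\le0.29$, so it belongs to no heavy cherry. □

Fix a continuous function $\psi:\mathbb R_{\ge0}\to[0,1]$ that equals $1$ on $[0,2/7]$ and $0$ on $[0.29,\infty)$. Define

$$t(\sigma,\mu)=\psi(\sigma)\max\{0,\,1-2\sigma-4\mu\},\qquad t_T=t(\sigma_T,\mu_T). \tag{3}$$

The function $t$ is continuous and vanishes outside $\Omega$. Define the *price* of a leaf $u$ and the *odd-set term* of a pair of distinct vertices $i,j$ by

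$$y_u=4\alpha_u-\sum_{T\ni u}t_T,\qquad \beta_{ij}=2\sum_{T\ni i,j}t_T, \tag{4}$$

where the sums range over cherries. By Lemma 3.1 each sum has at most one nonzero term.

For a center $w$, let $c_w$ be the minimum of $y_u+\beta_{wu}$ over the leaves $u$ adjacent to $w$. An allocation is an *equilibrium* if

$$x_{wu}>0\ \Longrightarrow\ y_u+\beta_{wu}=c_w. \tag{5}$$

If all $t_T$ were replaced by zero, (5) would be the condition for the universal vector.

A vertex of $A\cup D$ in no heavy cherry is called *ordinary*. Form a weighted bipartite multigraph $H$ on $A\cup D$ from the support of $x$ as follows: for each heavy cherry, delete its two edges and identify its two leaves.

**Theorem 3.2.** *There is an equilibrium with the following properties.*

(a) *For a heavy cherry $uwv$ with parameters $\sigma,\mu,t$, we have*

$$\alpha_u=\alpha_v=\alpha:=\tfrac12(1-\sigma+\mu),\qquad y_u=y_v=4\alpha-t\ge1,\qquad c_w=4\alpha+t\le3.$$

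*In $H$ the node $w$ has total weight $\sigma$, and the identified leaf has total weight $\mu$.*

(b) *Every leaf has load at most $1$.*

(c) *$H$ is a forest. Each of its trees has a* level *$\lambda$ such that $y_u=\lambda$ for all its leaves $u$ and $c_w=\lambda$ for all its centers $w$.*

(Proof) The vector $g(x)=(y_u+\beta_{wu})_{wu}$ depends continuously on $x$. Map $x$ to the Euclidean projection of $x-g(x)$ onto the polytope of allocations. By Brouwer's theorem this map has a fixed point. A fixed point minimizes the linear function with coefficients $g(x)$ over the polytope, so it satisfies (5).

(a) Both edges of a heavy cherry have positive weight, so (5) gives $4\alpha_u+t=c_w=4\alpha_v+t$. The remaining statements follow from (2) and $t\le1-2\sigma-4\mu$.

(b) Suppose that the maximum load $a$ exceeds $1$. Let $L$ be the set of leaves of load $a$, and $S$ the set of centers sending positive weight to $L$. By (a), loads in heavy cherries are at most $5/8$. Hence the leaves in $L$ are ordinary, and $c_w=4a>4$ for $w\in S$.

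By (a) again, every $w\in S$ is ordinary. Each leaf $u$ adjacent to $w$ therefore satisfies $4\alpha_u\ge y_u\ge4a$. It follows that $\Gamma(S)\cap D=L$ and $|S|=a|L|>|L|$, contrary to Lemma 2.1.

(c) Choose an equilibrium for which $H$ has the fewest edges. Suppose that $H$ has a cycle, possibly consisting of two parallel edges. Change the weights along it alternately by $+\varepsilon$ and $-\varepsilon$. If the cycle enters an identified leaf at $u$ and leaves it at $v\ne u$, compensate on the two edges of that cherry so that $\alpha_u$ and $\alpha_v$ stay fixed. Those two edges keep weight at least $\alpha-\mu>0$. We obtain allocations with the same loads and the same parameters for all cherries that were heavy.

Increase $\varepsilon$ until an edge of $H$ vanishes or a new cherry becomes heavy. Up to and including that moment every $t_T$ is unchanged, because $t$ is continuous and vanishes outside $\Omega$. The support has not grown, so (5) still holds. The new graph $H$ has fewer edges, which is a contradiction.

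Finally, $\beta_{wu}=0$ on the edges of $H$. Thus (5) and (a) give a common level on each tree. □

## 4. The Random Matching

Fix an equilibrium as in Theorem 3.2. Let $\xi$ be uniform on $[0,11]$. For an event $S$ write

$$\|S\|=11\Pr(S).$$

Draw the following independently of $\xi$ and of each other: a matching $M_C$ of $G[C]$ as in Lemma 2.1, a matching $M_H$ of $H$ as in Lemma 2.2, and a fair coin for each heavy cherry.

A tree of level $\lambda$ has *threshold*

$$p(\lambda)=\max\{8,\,11-\lambda\}.$$

An edge of $M_H$, regarded as an edge of $G$, is *offered* if $\xi$ is at most the threshold of its tree. In particular, all edges of $M_H$ are offered when $\xi\le8$.

The first-stage matching $M$ contains $M_C$ if $\xi\le21/2$. It also contains every offered edge whose center is ordinary.

Now consider a heavy cherry $uwv$. Let $I$ be the event that an offered edge ends at $u$ or $v$, and $O$ the event that an offered edge ends at $w$. At most one offered edge ends in $\{u,v\}$, since these leaves were identified. We match $w$ by the following rules, where the number $q$ is chosen below.

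1. If $I$ occurs, match $w$ to the one of $u,v$ at which no offered edge ends.
2. If $O$ occurs and $I$ does not, take the offered edge at $w$.
3. If neither occurs and $\xi\le q$, match $w$ to $u$ or $v$ according to the coin.

The set $M$ is a matching. Note that $I$ and $O$ refer to offered edges, whether or not these edges are taken.

By Theorem 3.2, the tree of $w$ has threshold

$$p=11-4\alpha-t=9+2\sigma-2\mu-t, \tag{6}$$

and the tree of the identified leaf has threshold $p+2t$. The center $w$ is matched exactly on $I\cup O\cup\{\xi\le q\}$. We choose $q\in[8,p]$ so that

$$\|I\cup O\cup\{\xi\le q\}\|=p. \tag{7}$$

This is possible by continuity. For $q=p$ the left side is at least $p$. For $q=8$ it is at most $8+\sigma(p-8)+\mu(p-8+2t)$. This is at most $p$, because $p-8\ge2\mu$ and $1-\sigma-\mu\ge t$.

Extend the prices by

$$y_w=p(c_w)-4\quad(w\in A),\qquad y_v=7/2\quad(v\in C).$$

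**Lemma 4.1.** *All prices are nonnegative, and*

$$11\,\mathbb E|M|=\sum_{v\in V}y_v+2\sum_Tt_T, \tag{8}$$

$$y_i+y_j+\beta_{ij}\ge7\qquad(ij\in E). \tag{9}$$

(Proof) Nonnegativity follows from Theorem 3.2(a).

A center $w$ is matched with probability $(4+y_w)/11$, and a vertex of $C$ with probability $7/11$. Hence

$$11\,\mathbb E|M|=4|A|+\sum_{v\in A\cup C}y_v.$$

The loads sum to $|A|$, so (4) gives $4|A|=\sum_{u\in D}y_u+2\sum_Tt_T$. This proves (8).

For an edge between a center $w$ and a leaf, (9) follows from $y_w\ge7-c_w$. Every other edge has both ends in $A\cup C$, where all prices are at least $7/2$. □

## 5. The Competitive Ratio

It remains to show that every pair of vertices is exposed often enough. We first prove the inequalities for which (3) was designed.

**Lemma 5.1.** *Let $(\sigma,\mu)\in\Omega$, $t=t(\sigma,\mu)$, $\alpha=(1-\sigma+\mu)/2$, and $p=11-4\alpha-t$. Suppose that $\gamma\ge0$ satisfies one of the following:*

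(i) $\gamma=\sigma\mu$;

(ii) *$t=0$ and $\gamma\le\sigma\mu(1+\sigma)/(1-\alpha+\sigma)$;*

(iii) *$t=0$ and $\gamma=2\sigma\mu/(1+\sigma)$.*

*Put $s=\sigma-\gamma$ and*

$$\delta=\tfrac12\bigl(p(1-s)+(p+2t)\mu\bigr)-2-(4\alpha-t).$$

*Then*

$$p(1-s)\le4+8\alpha, \tag{10}$$

$$\delta+2s\le1,\qquad \delta+4s\le\tfrac{23}{16}. \tag{11}$$

(Proof) We have $8\le p\le10$ and $\alpha\le5/8$. In all three cases

$$\gamma\le\frac{\sigma\mu}{1-\alpha}. \tag{12}$$

By (6), inequality (10) is equivalent to

$$p\gamma\le R:=t(1-\sigma)+3\sigma+2\sigma^2-1+(6-2\sigma)\mu. \tag{13}$$

Suppose first that $\sigma\ge2/7$. Then $3\sigma+2\sigma^2\ge1$, so $R\ge5\mu$. Also $\mu\le3/28$, and hence $1-\alpha\ge33/56$. By (12), $p\gamma\le10\cdot0.29\cdot\frac{56}{33}\mu\le5\mu$.

Suppose next that $\sigma<2/7$. Then $t=1-2\sigma-4\mu$, and

$$R=4\sigma^2+2\mu+2\sigma\mu.$$

In case (i) we get $R-p\gamma\ge4\sigma^2+2\mu(1-4\sigma)$. This is nonnegative if $\sigma\le1/4$. If $\sigma>1/4$, then $\mu\le1/4$ shows that it is at least $4\sigma^2-2\sigma+1/2>0$.

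In cases (ii) and (iii) we have $\mu=(1-2\sigma)/4$. Therefore

$$p=\tfrac{17}2+3\sigma<9.37,\qquad R=\tfrac12-\tfrac\sigma2+3\sigma^2\ge\tfrac{23}{48}.$$

Since $9.37\cdot0.051<23/48$, it suffices to show that $\gamma\le0.051$. In case (ii),

$$\gamma\le\frac{2\sigma(1-2\sigma)(1+\sigma)}{3+14\sigma}\le\frac1{20},$$

because

$$80\sigma^3+40\sigma^2-26\sigma+3=(5\sigma-1)^2(3.2\sigma+2.88)+(0.12-0.4\sigma)\ge0.$$

In case (iii),

$$\gamma=\frac{\sigma(1-2\sigma)}{2(1+\sigma)}\le0.051,$$

because $2\sigma^2-0.898\sigma+0.102$ has negative discriminant. This proves (10).

We turn to (11). Expanding the definition of $\delta$ gives

$$2\delta=1-3(\sigma-\mu)-2(\sigma-\mu)^2+t(1+\sigma+\mu)+p\gamma.$$

Using $t\le1-2\sigma-4\mu$, we obtain

$$\delta\le1-2\sigma-Q+\tfrac12p\gamma,\qquad Q:=2\sigma^2+\sigma\mu+3\mu^2. \tag{14}$$

For the first inequality in (11) it suffices that $(p-4)\gamma\le2Q$. By (12),

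$$(p-4)\gamma\le\Bigl(4+\frac3{1-\alpha}\Bigr)\sigma\mu.$$

If $\mu\le\sigma$, the right side is at most $10\sigma\mu$, whereas $2Q\ge(2+2\sqrt{24})\sigma\mu$. If $\mu\ge\sigma$, it is at most $12\sigma\mu$, and

$$2Q-12\sigma\mu=2(\mu-\sigma)(3\mu-2\sigma)\ge0.$$

Finally, (12) gives $(p-8)\gamma\le\frac{3-4\alpha}{1-\alpha}\sigma\mu\le3\sigma\mu$. Hence (14) yields

$$\delta+4s\le1+2\sigma(1-\sigma)+\tfrac12\sigma\mu-3\mu^2\le1+2\sigma(1-\sigma)+\tfrac{\sigma^2}{48}<1.42<\tfrac{23}{16}.$$

□

For each vertex $v$ we now define an event $S_v$ that contains the event that $M$ covers $v$.

- For $v\in A\cup C$, let $S_v$ be the event that $M$ covers $v$.
- For an ordinary leaf $v$, let $S_v$ be the event that an offered edge ends at $v$.
- For a leaf $v$ of a heavy cherry, let $S_v$ be the union of $I$ and the event that rule 3 selects $v$.

Put

$$\delta_v=\|S_v\|-2-y_v.$$

A vertex that first appears in the second batch is treated as an isolated ordinary leaf of load zero.

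An ordinary leaf $v$ of load $a$ has $\|S_v\|=a\,p(4a)$. Therefore

$$\delta_v=d(a):=\max\{7a-4a^2,\,4a\}-2.$$

For $0\le a\le1$, elementary estimates give

$$d(a)\le8a-2,\qquad d(a)\le\tfrac{16}3a-\tfrac32,\qquad d(a)\le4a-\tfrac{23}{16}. \tag{15}$$

For a heavy cherry $T=uwv$, let $s_T$ be the probability that $M_H$ covers $w$ but not the identified leaf.

**Lemma 5.2.** *For a heavy cherry $T=uwv$ we have $\delta_u=\delta_v$ and*

$$\|S_u\cup S_v\|\le4+y_u+y_v+\beta_{uv},\qquad \delta_u+2s_T\le1,\qquad \delta_u+4s_T\le\tfrac{23}{16}. \tag{16}$$

(Proof) Let $\gamma$ be the probability that $M_H$ covers both $w$ and the identified leaf. Then $s_T=\sigma-\gamma$, $\|O\setminus I\|=ps_T$, and $\|I\|=(p+2t)\mu$. By (7),

$$\|S_u\cup S_v\|=p(1-s_T),\qquad \|S_u\|=\|S_v\|=\tfrac12\bigl(p(1-s_T)+(p+2t)\mu\bigr).$$

Also $y_u+y_v+\beta_{uv}=8\alpha$. Thus it suffices to verify (i) or (ii) of Lemma 5.1.

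If the two nodes lie in different trees, then (i) holds. Otherwise their levels $4\alpha+t$ and $4\alpha-t$ agree, so $t=0$. Every leaf node of their tree has total weight at most $\alpha$: an ordinary leaf has weight $\alpha$, and an identified leaf has weight at most $1/4<\alpha$.

The path from $w$ to the identified leaf has odd length $k\ge3$. Let its successive weights be $x_1,\dots,x_k$. Then $x_1\le\sigma$, $x_2\le\alpha-x_1$, and $x_k\le\mu$. The remaining edges split into consecutive pairs, and the product of $o(x_e)$ over two adjacent edges is at most $1$. Hence (1) gives

$$\gamma-\sigma\mu\le(1-\sigma)\,o(x_1)\,o(\alpha-x_1)\,\mu\le\frac{\alpha x_1\mu}{1-\alpha+x_1}\le\frac{\alpha\sigma\mu}{1-\alpha+\sigma}.$$

This is (ii). □

**Theorem 5.3.** *For any two distinct vertices $u,v$, adjacent or not,*

$$\|S_u\cup S_v\|\le4+y_u+y_v+\beta_{uv}. \tag{17}$$

(Proof) If $u,v\in A\cup C$, the right side is at least $11$. If $u,v$ are the leaves of one heavy cherry, Lemma 5.2 applies. In the remaining cases we may assume that $u$ is a leaf. By the definition of $\delta_u$ and $\delta_v$, a sufficient condition for (17) is

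$$\|S_u\cap S_v\|\ge\delta_u+\delta_v. \tag{18}$$

Let $B$ be the event $\xi\le8$. Given $B$, an ordinary leaf $u$ has $\Pr(S_u\mid B)=\alpha_u$. For a leaf $u$ of a heavy cherry $T$, the event $O\setminus I$ has conditional probability $s_T$. Outside that event, and given $B$, the event $S_u$ occurs whenever the coin of $T$ shows $u$.

*Case 1: $v\in A$.* Here $S_v\supseteq B$ and $\delta_v=2$. If $u$ is ordinary, the left side of (18) is at least $8\alpha_u$, and (15) applies. If $u$ belongs to a heavy cherry $T$, it is at least $4-4s_T$, and (16) applies.

*Case 2: $v\in C$.* Here $\delta_v=3/2$, and independence gives $\|S_u\cap S_v\|\ge\frac23\|S_u\cap B\|$. If $u$ is ordinary, this lower bound is $16\alpha_u/3$, and (15) applies. Otherwise it is at least $\frac83(1-s_T)$. This suffices, since a convex combination of the last two inequalities in (16) gives

$$\delta_u+\tfrac83s_T\le\tfrac23+\tfrac{23}{48}<\tfrac76.$$

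*Case 3: $u$ and $v$ are leaves of different heavy cherries $T$ and $T'$.* The two coins are independent of each other and of $M_H$ and $\xi$. A union bound and (16) give

$$\|S_u\cap S_v\|\ge8\cdot\tfrac14(1-s_T-s_{T'})\ge\delta_u+\delta_v.$$

*Case 4: $u$ is a leaf of a heavy cherry $T$, and $v$ is an ordinary leaf.* By (15) and (16),

$$\|S_u\cap S_v\|\ge8\cdot\tfrac12(\alpha_v-s_T)\ge\delta_u+\delta_v.$$

*Case 5: $u$ and $v$ are ordinary leaves in different trees.* Let their loads be $a$ and $b$. By independence it suffices to show that

$$d(a)+d(b)\le8ab. \tag{19}$$

For $a,b\le3/4$, the difference of the two sides is $4(a+b)^2-7(a+b)+4>0$. The function $d$ is affine on $[3/4,1]$, and (19) holds for $a=1$ or $b=1$ by (15). Interpolation, first in $a$ and then in $b$, proves (19) on $[0,1]^2$.

*Case 6: $u$ and $v$ are ordinary leaves in the same tree.* By Theorem 3.2(c) they have a common load $a$. If $a\le0.355$, then $d(a)<0$ and (18) holds. If $a\ge7/12$, then

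$$\|S_u\cup S_v\|\le p(4a)\le4+8a,$$

and (17) holds. Assume therefore that $0.355<a<7/12$.

Suppose that the path from $u$ to $v$ has at least four edges. Its two end edges have weight at most $a$. The other edges form pairs at the inner leaf nodes, each of which has total weight at most $a$. Such a pair contributes at most

$$o(a/2)^2\le(7/17)^2<1/5$$

to the product in (1). Hence $M_H$ covers both $u$ and $v$ with probability at least $\frac45a^2$. Consequently

$$\|S_u\cap S_v\|-2d(a)\ge14.4a^2-14a+4>0.$$

It remains to treat a path $uwv$ of length two. This cherry is not heavy. Its parameters satisfy $\sigma=1-x_{wu}-x_{wv}$ and $\sigma-\mu=1-2a$. By (1), the probability that $M_H$ covers neither $u$ nor $v$ is

$$\kappa=\frac{(1-a)^2\sigma}{(1-x_{wu})(1-x_{wv})}\ge\frac{4(1-a)^2\sigma}{(1+\sigma)^2}. \tag{20}$$

Decrease the numbers $\sigma$ and $\mu$ at the same rate. Since $-1/6<\sigma-\mu<0.29$, the pair enters $\Omega$ no later than the moment when one coordinate becomes zero. Let $(\sigma_0,\mu_0)$ be the first point in $\Omega$. By continuity, $t(\sigma_0,\mu_0)=0$.

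The right side of (20) is increasing in $\sigma\in[0,1]$, and $2(1-a)=1+\sigma_0-\mu_0$. Thus

$$\kappa\ge\sigma_0\Bigl(1-\frac{\mu_0}{1+\sigma_0}\Bigr)^2\ge\sigma_0-\frac{2\sigma_0\mu_0}{1+\sigma_0}.$$

Applying (10) at $(\sigma_0,\mu_0)$ in case (iii), we obtain

$$\|S_u\cup S_v\|=(11-4a)(1-\kappa)\le4+8a.$$

This is (17). □

**Corollary 5.4.** *The algorithm that selects $M$ in the first stage is $7/11$-competitive.*

(Proof) Let $N$ be a maximum matching of $E\cup E'$. For $uv\in N\setminus E$, let $k_{uv}$ be $11$ times the probability that $M$ covers neither end. By Theorem 5.3,

$$y_u+y_v+\beta_{uv}+k_{uv}\ge7. \tag{21}$$

In the second stage the algorithm can add every edge of $N\setminus E$ with both ends exposed. By (8), eleven times its expected final size is therefore at least

$$\sum_vy_v+2\sum_Tt_T+\sum_{uv\in N\setminus E}k_{uv}.$$

Prices are nonnegative, and at most one edge of $N$ has both ends in a given cherry. Hence this expression is at least

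$$\sum_{uv\in N}(y_u+y_v+\beta_{uv})+\sum_{uv\in N\setminus E}k_{uv}.$$

By (9) and (21) it is at least $7|N|$. □

## 6. Upper Bounds

Consider $m$ disjoint paths $u_iw_iv_i$, where $m$ is even, and suppose that the first stage selects $K$ of their edges. We use two continuations.

*Closing.* Reveal each edge $u_iv_i$, and an edge from each $w_i$ to its own new vertex. The optimum is $2m$. A selected edge blocks both new edges at its path, so the algorithm obtains at most

$$2m-K. \tag{22}$$

*Pairing.* Choose one end of each path independently and uniformly, and reveal a uniformly random perfect matching on the chosen ends. The optimum is $3m/2$. Each new edge is a uniformly random pair of ends from different paths, and $2m-K$ ends are exposed. Since $K^2\le mK$, the expected value of the algorithm is at most

$$K+\frac m2\cdot\frac{(2m-K)^2}{4m(m-1)}\le\frac m2+\frac{5K}8+1. \tag{23}$$

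**Theorem 6.1.** *No randomized algorithm has competitive ratio greater than $7/11$, even if the first batch is a forest and the final graph has maximum degree three.*

(Proof) Let the first batch consist of the $m$ paths. Both continuations are independent of the random choices of the algorithm. For a $c$-competitive algorithm, (22) and (23) give

$$2cm\le2m-\mathbb EK,\qquad \tfrac32cm\le\tfrac m2+\tfrac58\mathbb EK+1.$$

Five times the first inequality plus eight times the second is $22cm\le14m+8$. Let $m\to\infty$. □

Corollary 5.4 and Theorem 6.1 prove Theorem 1.1.

We next show why the principal partition had to be perturbed. Let $G_m$ consist of $m$ copies of the tree formed by two paths $uwv$ and $u'w'v'$ together with the edge $wu'$. Its universal vector gives load $1/2$ to every leaf.

Within one copy, both $(\{w\},\{u,v\})$ and $(\{w,w'\},\{u,v,u',v'\})$ minimize $|X|-\frac12|Y|$ over $\mathcal R$. The two paths are therefore different blocks of the principal partition. The edge $wu'$ between them has weight zero in every allocation that realizes the universal vector.

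**Theorem 6.2.** *A randomized algorithm that never selects an edge between different blocks of the graphs $G_m$ has competitive ratio at most $53/87<7/11$.*

(Proof) Let $K$ and $K'$ count the selected edges in the unprimed and primed paths. Consider the following second batches.

| Second batch | Optimum | Upper bound for the algorithm |
|---|---|---|
| Only the edges $uv$ | $3m$ | $m+K'$ |
| Pairing on unprimed paths, closing on primed paths | $7m/2$ | $5m/2+5K/8-K'+1$ |
| Closing on all paths | $4m$ | $4m-K-K'$ |

In the first row the optimum uses $uv$, $wu'$, and $w'v'$ in each copy. The other rows follow from (22) and (23). Take expectations and add the three rows with weights $13$, $8$, and $5$. For a $c$-competitive algorithm this gives $87cm\le53m+8$. □

For comparison, on $G_m$ condition (5) is satisfied by an allocation with $x_{wu'}=1/5$ and equal loads within each path.

## 7. Historical Notes

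### 7.1. Principal partitions of graphs

The principal partition of a bipartite graph goes back to Tomizawa (see [4, 5]), and the universal vector of a polymatroid is due to Fujishige [3]. The extension to general graphs through bisubmodular minimization is in [5], building on [9]. We use its elementary form on the family $\mathcal R$.

Our results concern one optimization problem on graphs and do not answer the question in [5] for arbitrary bisubmodular functions. They show that, for this problem, the edges that order the blocks matter as well as the blocks and their critical values.

### 7.2. Two-stage matching

Goel, Kapralov, and Khanna [7] introduced the bipartite decomposition into the study of communication and streaming, and its sparse support is now known as a matching skeleton.

The closest work to ours is that of Lee and Singla [10]. We take from it the problem, the use of a common random threshold depending on the level, and the analysis by vertex prices. The terms $2t_T$ are odd-set dual variables in the sense of Edmonds [1]. Here they are placed on triples that may become triangles only in the second stage. The fixed-point argument in Theorem 3.2 is the standard one for variational inequalities ([8]). The new ingredients are the perturbation (3)–(5), the rounding at heavy cherries, and the bound for all pairs in Theorem 5.3.

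### 7.3. Other arrival models

With an unbounded number of edge batches, no ratio above $1/2$ is possible, even for bipartite graphs (Gamlath, Kapralov, Maggiori, Svensson, and Wajc [6]). Feng and Niazadeh [2] determined the optimal fractional ratio when one side of a bipartite graph arrives in batches. Pollner, Saberi, and Wikum [12] studied optimal rounding for two such batches. In these vertex-arrival models a later edge never joins two old vertices, so the obstruction treated here does not arise.

## 8. Concluding Remarks

The optimal ratio for two-stage matching falls from $2/3$ in bipartite graphs to exactly $7/11$ in general graphs. The whole loss is already caused by disjoint paths on three vertices, and longer odd cycles cause no further loss.

Two questions remain. First, the equilibrium of Theorem 3.2 is obtained from a fixed-point theorem. For a given first batch, an optimal distribution on its matchings can be computed by a finite linear program, but we do not know whether the ratio $7/11$ can be attained in polynomial time.

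Second, the vertex sets covered by the matchings of a graph form a delta-matroid. One may ask for the optimal ratio when disjoint feasible sets are to be selected from two arbitrary even delta-matroids, revealed one after the other and each containing the empty set. It would be interesting to know whether a perturbed bisubmodular principal partition is optimal there as well.
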